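\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{Descent--Ascent without a Curvature Gap or a Known Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating Descent Ascent solves strongly convex--strongly concave problems without being
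told which directions to minimize, because their curvature stays away from zero. We ask what
remains when this gap closes. We show that one explicit method, using only full gradients,
solves convex--concave problems with an unknown orthogonal splitting at dimension-free
polynomial cost. The method couples two points and gives the gradient of age $k$ a weight of
order roughly $k^{-2/3}$. For smooth objectives, $N$ iterations give duality gap
$O(N^{-1/3}\log N)$ or gradient norm $O(N^{-1/6})$. For nonsmooth or stochastic objectives,
they give duality gap $O(N^{-1/6}\log N)$. The proof turns the unknown sign into an unknown
rotation by $\pm\pi/3$, which a fractional sum of order $1/3$ can absorb. In contrast, when
the curvature orientation may vary, closing the gap makes the problem exponentially hard in
the dimension, even for randomized algorithms and Morse index one.
\end{abstract}

\noindent\textbf{Keywords.} convex--concave optimization, unknown splitting, uniform
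nondegeneracy, fractional descent ascent, oracle complexity

\noindent\textbf{MSC codes.} 90C47, 90C60, 65K05

\section{Introduction}

A first-order method for a minimax problem is normally told which variables to descend in and
which to ascend in. Su, Zhang, and Zhao~\cite{szz1,szz2} showed that a curvature gap can
replace this information. Write $g:=\nabla E$, and let $\mathscr F_{\mu,L}$ be the class of
\emph{uniformly nondegenerate} functions on $\R^d$, those with
\[
\mu\norm{x-y}\le\norm{g(x)-g(y)}\le L\norm{x-y},\qquad\forall x,y\in\R^d.
\]
For $E\in C^2$, this says that every Hessian eigenvalue has modulus in $[\mu,L]$
\cite[Lemma~2.1]{szz1}. Alternating Descent Ascent (ADA) alternates the steps
$x:=x-\tau_+g(x)$ and $x:=x+\tau_-g(x)$, and halves the gradient norm on this class in
$O(L^2/\mu^2)$ steps~\cite{szz2}. In particular, it solves strongly convex--strongly concave
problems without using their splitting.

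This suggests a complementary question: \emph{can an unknown splitting still be dispensed with
when there is no gap?} The usual passage from the strongly convex to the convex case is not
available. It adds $\frac\delta2(\norm u^2-\norm v^2)$ to $E(u,v)$, and this term cannot be
evaluated without the splitting. ADA itself fails for every choice of fixed step sizes. Take
$E(u,v)=h(u)-h(v)$ with $h'(u)=\max\{-1,\min\{u,1\}\}$. For large $u$ and $v$, one cycle
translates the point by $(\tau_--\tau_+)(1,-1)$, so one coordinate never leaves the region
$h'=1$.

We show that the answer is nevertheless yes, and that the existence of a fixed splitting
cannot simply be dropped as well.

\subsection{Main Results}

The method combines the gradients at two points through the field
\[
D(x,y):=\bigl(g(x)-2g(y),\;2g(x)-g(y)\bigr).
\]
It accumulates this field with the Taylor coefficients of $(1-w)^{-\alpha}$, namely $a_0:=1$
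and $a_k:=\frac{k-1+\alpha}{k}\,a_{k-1}$, which decay like $k^{\alpha-1}$. We take the origin
as the initial point.

\begin{algorithm}[H]
\caption{Fractional Descent Ascent (FDA), with order $\alpha$ and step size $\eta$}
\begin{algorithmic}[1]
\For{$t=0,1,\ldots,N-1$}
\State $(\hat x_t,\hat y_t):=-\eta\sum_{j<t}a_{t-j}\,D(x_j,y_j)$
\State $(x_t,y_t):=(\hat x_t,\hat y_t)$ in the \emph{plain} version, or
\Statex \hspace{\algorithmicindent}$(x_t,y_t):=(\hat x_t,\hat y_t)-2\eta D(\hat x_t,\hat y_t)$
in the \emph{extragradient} version
\EndFor
\State $\bar x:=W^{-1}\sum_{t<N}\rho^t\,(x_t+y_t)/2$, where $\rho:=1-1/N$ and
$W:=\sum_{t<N}\rho^t$
\end{algorithmic}
\end{algorithm}

An iteration costs two gradients in the plain version and four in the extragradient version.
All coefficients are scalars fixed in advance. The same recursion therefore minimizes convex
functions, maximizes concave ones, and solves the problems in between.

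\begin{definition}
A function $E:\R^d\to\R$ is \emph{convex--concave} if there is an orthogonal splitting
$\R^d=\mathcal U\oplus\mathcal V$ such that $E$ is convex along $\mathcal U$ and concave along
$\mathcal V$. With $P,Q$ the projections onto $\mathcal U,\mathcal V$, put $J:=P-Q$ and
\[
\Gamma(x;z):=E(Px+Qz)-E(Pz+Qx),\qquad \Gap_R(x):=\max_{\norm z\le R}\Gamma(x;z).
\]
A \emph{saddle point} is a point $x^\star$ with $\Gamma(\cdot\,;x^\star)\ge0$. A
\emph{saddle subgradient} at $x$ is a vector $g(x)$ such that, for all $z$,
\begin{equation}\label{eq:sub}
E(Pz+Qx)\ge E(x)+\ip{g(x)}{P(z-x)},\quad E(Px+Qz)\le E(x)+\ip{g(x)}{Q(z-x)}.
\end{equation}
\end{definition}

For differentiable $E$, the saddle subgradient is $\nabla E$ and the saddle points are the
stationary points. The quantity $\Gap_R$ is the usual restricted duality gap~\cite{nesterov}.
The algorithm knows neither the subspaces nor their dimensions.

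\begin{theorem}\label{thm:smooth}
Let $E$ be convex--concave with $L$-Lipschitz gradient and a saddle point of norm at most $R$.
Let $\alpha\in[\frac14,\frac13]$, $\eta=1/(80L)$, and $N\ge2$. The extragradient version of
FDA satisfies $\norm{\bar x}\le41R$ and
\[
\min_{t<N}\norm{g(x_t)}\le\frac{370\,LR}{N^{\alpha/2}},\qquad
(1-3\alpha)\Gap_R(\bar x)\le\frac{370\,LR^2}{N^{\alpha}}.
\]
\end{theorem}

Neither smoothness nor exact gradients are needed for a dimension-free rate.

\begin{theorem}\label{thm:stoch}
Let $E$ be convex--concave with a saddle point of norm at most $R$. Suppose that, conditionally
on the past, each query returns a vector whose mean is a saddle subgradient and whose expected
squared norm is at most $G^2$. Let $\alpha\in[\frac14,\frac13)$, $\eta=R/(GN^{\alpha/2})$, and
$N\ge2$. The plain version of FDA satisfies
\[
\EE\Gap_R(\bar x)\le\frac{10\,GR}{(1-3\alpha)N^{\alpha/2}}.
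\]
\end{theorem}

Take $\alpha=\frac13$ for the gradient norm and $\alpha=\frac13-\frac1{12\log(eN)}$ for the
gap. The resulting query complexities are as follows, with $\widetilde O$ hiding logarithms.
\begin{center}
\begin{tabular}{lcc}
& classical method, known splitting & FDA, unknown splitting\\ \hline
smooth, gap $\le\varepsilon$ & $O(LR^2/\varepsilon)$ \cite{nemirovski}
  & $\widetilde O\bigl((LR^2/\varepsilon)^3\bigr)$\\
smooth, $\norm g\le\varepsilon$ & $O\bigl((LR/\varepsilon)^2\bigr)$ \cite{korpelevich,solodov}
  & $O\bigl((LR/\varepsilon)^6\bigr)$\\
nonsmooth or stochastic, gap $\le\varepsilon$ & $O\bigl((GR/\varepsilon)^2\bigr)$ \cite{njls}
  & $\widetilde O\bigl((GR/\varepsilon)^6\bigr)$
\end{tabular}
\end{center}
Thus hiding the splitting at most cubes these classical bounds, up to logarithms. We do not
claim that the exponents are optimal. With a known splitting, anchoring improves the second row
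to $O(LR/\varepsilon)$~\cite{yoon}.

A convex--concave $E$ with $L$-Lipschitz gradient is the limit as $\delta\downarrow0$ of
$(1-\delta)E+\frac{\delta L}2\ip{Jx}{x}\in\mathscr F_{\delta L,L}$. One might hope that all
limits of uniformly nondegenerate functions are tractable. They are not.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $L,R>0$. Consider any randomized algorithm that makes $N$ queries, each
returning the value and all derivatives of $E$ at the query point. There is an
$E\in C^\infty(\R^d)$ with the following properties.
\begin{enumerate}
\item $E$ has a stationary point of norm at most $R$.
\item $E$ is a $C^\infty_{\rm loc}$ limit of functions in $\bigcup_{\mu>0}\mathscr F_{\mu,L}$
whose Hessians have exactly one negative eigenvalue everywhere.
\item The output has gradient norm below $LR/60$ with probability at most
$(N+1)e^{-(d-1)/10}$.
\end{enumerate}
\end{theorem}

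\subsection{Related Work}

The closest results are the dimension-free bounds of~\cite{szz1,szz2}, which become infinite as
$\mu\downarrow0$. Other methods that ignore the splitting also need more than
convexity--concavity. MINRES~\cite{paige} treats quadratics. Hamiltonian gradient
descent~\cite{alw} assumes a Lipschitz Hessian and a nondegeneracy condition, and it does not
move where the gradient is locally constant. Shugart and Altschuler~\cite{shugart} use paired
positive and negative gradient steps for quadratics and complex steps for bilinear problems,
but their general convex--concave method updates the two blocks differently. Gentlest ascent
dynamics~\cite{ezhou} estimates unstable directions from the Hessian, which carries no
information in a flat region. We know of no earlier dimension-free bound, polynomial or
otherwise, for general convex--concave functions with an unknown splitting.

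Our tools have classical ancestors. For convex functions, Lemma~\ref{lem:three} contains
$3$-cyclic monotonicity, whose connection with the angle $\pi/3$ goes back to
Asplund~\cite{asplund}. The weights $a_k$ are the Gr\"unwald--Letnikov weights of discrete
fractional calculus~\cite{lubich}, and fractional dynamics are known to have enlarged stability
sectors~\cite{matignon}. Proving positivity of a convolution through its symbol is standard for
equations with memory~\cite{lopez} and in the control-theoretic analysis of
algorithms~\cite{lrp}. The extragradient step is treated by a relative error bound in the manner
of~\cite{solodov}. What is new is the reduction of an unknown splitting to a bounded rotation,
and the use of fractional memory to obtain rates despite that rotation.

An exponential deterministic lower bound for uniformly nondegenerate functions on a ball was
proved in~\cite{szz1}. There the obstruction is the restricted domain. In
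Theorem~\ref{thm:lower} queries are unrestricted and the obstruction is the vanishing gap. The
hiding argument is of the classical kind~\cite{ny}.

\subsection{Organization}

Section~\ref{sec:three} proves the three-point inequality. Section~\ref{sec:fda} analyzes FDA.
Section~\ref{sec:beyond} treats oblique splittings and proves Theorem~\ref{thm:lower}.
Section~\ref{sec:conclusion} lists the questions that remain.

\section{Three-Point Inequalities}\label{sec:three}

Given $x,y$ and saddle subgradients $g(x),g(y)$, write
\[
x=c+s,\qquad y=c-s,\qquad g(x)=m+n,\qquad g(y)=m-n,
\]
and for a third point $z$ define
\[
A(z):=\ip{n}{c-z}-\ip ms,\qquad B(z):=\ip m{J(c-z)}+3\ip n{Js}.
\]
The quantity $A(z)$ does not involve the splitting. For a quadratic with stationary point $z$
it vanishes, by symmetry of the Hessian. In general it is controlled by $B(z)$.

\begin{lemma}\label{lem:three}
For all $x,y,z\in\R^d$,
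\[
\Gamma(c-Js;z)\le A(z)+B(z),\qquad \Gamma(c;z)\le B(z).
\]
\end{lemma}

\begin{proof}
Since $c-Js=Py+Qx$, \eqref{eq:sub} gives
\begin{align*}
\Gamma(c-Js;z)&=E(Py+Qz)-E(Pz+Qx)\\
&\le E(y)-E(x)+\ip{g(x)}{P(x-z)}-\ip{g(y)}{Q(y-z)}\\
&=E(y)-E(x)+\ip m{J(c-z)}+\ip n{c-z}+\ip ms+\ip n{Js}.
\end{align*}
To bound $E(y)-E(x)$, apply \eqref{eq:sub} at the opposite corner $Px+Qy$:
\[
E(y)+2\ip{g(y)}{Ps}\le E(Px+Qy)\le E(x)-2\ip{g(x)}{Qs}.
\]
Hence $E(y)-E(x)\le-2\ip ms+2\ip n{Js}$, and the first inequality follows.

Exchanging $x$ and $y$ reverses the signs of $s$ and $n$, so $\Gamma(c+Js;z)\le-A(z)+B(z)$.
The function $\Gamma(\cdot\,;z)$ is convex, and averaging the two bounds gives the second
inequality.
\end{proof}

The inequality becomes a rotated monotonicity condition in complex coordinates. Equip $\C^d$
with $\ip ab:=\sum_ka_k\bar b_k$, and set
\[
\zeta:=c+i\sqrt3\,s,\qquad F:=\sqrt3\,n-im.
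\]
The real-linear map $(x,y)\mapsto\zeta$ sends $D(x,y)$ to $\sqrt3\,F$. For real $z$,
\begin{equation}\label{eq:complex}
\re\ip F{\zeta-z}=\sqrt3\,A(z),\qquad \re\ip{iJ^\top F}{\zeta-z}=B(z).
\end{equation}
Since $A(x^\star)+B(x^\star)\ge0$, we obtain
\begin{equation}\label{eq:rot}
\re\ip{e^{i\pi J/3}F}{\zeta-x^\star}\ge0.
\end{equation}
Ordinary monotonicity, $\ip{Jg(x)}{x-x^\star}\ge0$, leaves two opposite candidates for the
useful direction. In \eqref{eq:rot} both candidates lie within $\pi/3$ of the known direction
$F$. A slightly larger rotation also controls the duality gap.

\begin{corollary}\label{cor:rot}
Let $\alpha\in(0,\frac13]$, $\varphi:=(1-\alpha)\pi/2$, and
$U:=e^{i\varphi J}=\cos\varphi\,I+i\sin\varphi\,J$. Put
$\lambda:=\sin\varphi-\sqrt3\cos\varphi$. Then $\lambda\ge1-3\alpha$. If $\norm{x^\star}\le R$
and $\norm z\le R$, there is a $\xi\in\C^d$ with $\norm\xi\le R$ such that, for all $x,y$,
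\begin{equation}\label{eq:cor}
\lambda\,\Gamma(c;z)\le\re\ip{UF}{\zeta}-\re\ip F\xi.
\end{equation}
\end{corollary}

\begin{proof}
We have $\lambda=2\sin\bigl(\frac\pi6(1-3\alpha)\bigr)\ge1-3\alpha$ by concavity of the sine.
Put $\kappa:=\sqrt3\cos\varphi$. By \eqref{eq:complex} and Lemma~\ref{lem:three},
\begin{align*}
\re\ip{UF}\zeta&=\kappa\bigl(A(0)+B(0)\bigr)+\lambda B(0)\\
&\ge\kappa\bigl(\ip n{x^\star}+\ip m{Jx^\star}\bigr)
+\lambda\bigl(\Gamma(c;z)+\ip m{Jz}\bigr).
\end{align*}
This is \eqref{eq:cor} with $\xi:=\cos\varphi\,x^\star-iJ(\kappa x^\star+\lambda z)$. Since
$\kappa+\lambda=\sin\varphi$, we have $\norm\xi\le R$.
\end{proof}

\section{Fractional Descent Ascent}\label{sec:fda}

The exponent $1/3$ has a simple origin. The symbol $(1-w)^{-\alpha}$ has phase less than
$\alpha\pi/2$ in the unit disk. It stays in the right half-plane after a rotation by $\pm\pi/3$
precisely when $\alpha\le1/3$. We now make this quantitative. Throughout, $N\ge2$ and
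$\rho=1-1/N$, so that $W=N(1-\rho^N)\ge N/2$.

\subsection{Fractional Sums}

\begin{lemma}\label{lem:frac}
Let $\alpha\in(0,1)$ and $\varphi=(1-\alpha)\pi/2$. Let $U$ be a complex matrix with
\begin{equation}\label{eq:U}
\norm U\le1,\qquad \re\ip{Uf}f\ge\cos\varphi\,\norm f^2,\quad\forall f\in\C^d.
\end{equation}
For every $T\ge1$ and $F_0,\ldots,F_{T-1}\in\C^d$, with $S_T:=\sum_{t<T}\rho^tF_t$,
\[
\sum_{t<T}\rho^t\re\Bigl\langle UF_t,\sum_{j\le t}a_{t-j}F_j\Bigr\rangle
\ge\frac\alpha4N^{\alpha-1}\norm{S_T}^2.
\]
\end{lemma}

\begin{proof}
Put $f(w):=\sum_{t<T}F_tw^t$ and $r:=\sqrt\rho$, so that $1-r\ge1/(2N)$. By Parseval's identity,
the left-hand side is the mean over the circle $|w|=r$ of
\[
I(w):=\re\ip{Uf(w)}{(1-w)^{-\alpha}f(w)}.
\]
Write $1-w=|1-w|e^{i\beta}$ with $|\beta|<\pi/2$. Condition \eqref{eq:U} implies
$|\operatorname{Im}\ip{Uf}f|\le\sin\varphi\,\norm f^2$, and therefore
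\[
I(w)\ge|1-w|^{-\alpha}\cos(\varphi+\alpha|\beta|)\,\norm{f(w)}^2.
\]
By concavity of the sine,
\[
\cos(\varphi+\alpha|\beta|)=\sin\bigl(\alpha(\tfrac\pi2-|\beta|)\bigr)
\ge\alpha\cos\beta\ge\frac{\alpha(1-r)}{|1-w|}.
\]
Let $h(w):=f(w)/(1-w)=\sum_{t\ge0}h_tw^t$. Since $|1-w|\ge1-r$, we obtain
\[
I(w)\ge\alpha(1-r)^{2-\alpha}\norm{h(w)}^2\ge\frac\alpha4N^{\alpha-2}\norm{h(w)}^2.
\]
By Parseval and Cauchy--Schwarz, the mean of $\norm{h(w)}^2$ is
\[
\sum_{t\ge0}\rho^t\norm{h_t}^2\ge(1-\rho)\norm{h(\rho)}^2=N\norm{f(\rho)}^2=N\norm{S_T}^2.
\qedhere
\]
\end{proof}

Let $\zeta_t,F_t$ be the complex variables of the pair $(x_t,y_t)$, and let
$\hat\zeta_t,\hat F_t$ be those of $(\hat x_t,\hat y_t)$. With $\tau:=\sqrt3\,\eta$, FDA reads
\begin{equation}\label{eq:iter}
\zeta_t=-\tau\sum_{j\le t}a_{t-j}F_j+e_t,\qquad
e_t=\begin{cases}\tau F_t&\text{(plain)},\\
\tau F_t-2\tau\hat F_t&\text{(extragradient)}.\end{cases}
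\end{equation}
For $U$ satisfying \eqref{eq:U} and $\norm\xi\le R$, Lemma~\ref{lem:frac} therefore gives
\begin{equation}\label{eq:regret}
\sum_{t<T}\rho^t\re\bigl[\ip{UF_t}{\zeta_t}-\ip{F_t}\xi-\ip{UF_t}{e_t}\bigr]
\le R\norm{S_T}-\frac{\alpha\tau}4N^{\alpha-1}\norm{S_T}^2
\le\frac{R^2N^{1-\alpha}}{\alpha\tau}.
\end{equation}
This holds for arbitrary vectors $F_t$, and the iteration does not depend on $U$.

\subsection{Oracle Complexity}

Suppose that $g$ is $L$-Lipschitz. Differences between two pairs then satisfy
\[
\norm{\Delta F}^2\le3\bigl(\norm{\Delta m}^2+\norm{\Delta n}^2\bigr)
\le3L^2\bigl(\norm{\Delta c}^2+\norm{\Delta s}^2\bigr)\le3L^2\norm{\Delta\zeta}^2.
\]
In the extragradient version $\zeta_t-\hat\zeta_t=-2\tau\hat F_t$, so
$\norm{F_t-\hat F_t}\le6\eta L\norm{\hat F_t}$. If $6\eta L<1$, this gives
$\norm{F_t-\hat F_t}\le q\norm{F_t}$ with $q:=6\eta L/(1-6\eta L)$. Since
$e_t=-\tau F_t+2\tau(F_t-\hat F_t)$, condition \eqref{eq:U} yields
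\begin{equation}\label{eq:extra}
\re\ip{UF_t}{e_t}\le-\tau(\cos\varphi-2q)\norm{F_t}^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The unitary matrix $U=e^{i\varphi J}$ satisfies \eqref{eq:U}. Our parameters give $q\le1/12$ and
$\cos\varphi\ge\cos(3\pi/8)>1/3$. Combine \eqref{eq:cor}, \eqref{eq:regret} with $T=N$, and
\eqref{eq:extra}. For every $\norm z\le R$,
\begin{equation}\label{eq:master}
\lambda\sum_{t<N}\rho^t\Gamma(c_t;z)+\frac\tau6\sum_{t<N}\rho^t\norm{F_t}^2
\le\frac{4R^2N^{1-\alpha}}\tau.
\end{equation}
Convexity of $\Gamma(\cdot\,;z)$ and $W\ge N/2$ give
$\lambda\Gap_R(\bar x)\le8R^2/(\tau N^\alpha)$. As $\Gap_R\ge0$, $\lambda\ge1-3\alpha$, and
$8/\tau\le370L$, this is the gap bound.

For $z=x^\star$ the first sum in \eqref{eq:master} is nonnegative, so
\begin{equation}\label{eq:meanF}
\frac1W\sum_{t<N}\rho^t\norm{F_t}^2\le\frac{48R^2}{\tau^2N^\alpha}.
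\end{equation}
Since $\norm{g(x_t)}\le\norm{m_t}+\norm{n_t}\le\frac2{\sqrt3}\norm{F_t}$, the smallest gradient
norm is at most $8R/(\tau N^{\alpha/2})$.

Finally, for the vector $\xi$ belonging to $z=x^\star$, every summand on the left of
\eqref{eq:regret} is nonnegative. Hence $\norm{S_T}\le16RN^{1-\alpha}/\tau$ for all $T$. By
\eqref{eq:iter},
\[
\sum_{t<N}\rho^t\zeta_t=-\tau\sum_{k<N}\rho^ka_kS_{N-k}+\sum_{t<N}\rho^te_t.
\]
The first term has norm at most $16RN\le32RW$, because $\sum_k\rho^ka_k=N^\alpha$. The second
has norm at most $9RW$, by $\norm{e_t}\le\frac76\tau\norm{F_t}$ and \eqref{eq:meanF}. Taking
real parts gives $\norm{\bar x}\le41R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Now $F_t$ is built from the sampled vectors, and $\EE\norm{F_t}^2\le3G^2$. Let $F_t+\delta_t$ be
its conditional mean given the earlier iterations. The $\delta_t$ are martingale differences
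with $\EE\norm{\delta_t}^2\le3G^2$, and $\zeta_t$ is determined by the earlier iterations.

Apply \eqref{eq:cor} to $F_t+\delta_t$ and \eqref{eq:regret} to $F_t$. Here
$\re\ip{UF_t}{e_t}=\tau\cos\varphi\,\norm{F_t}^2\le\frac\tau2\norm{F_t}^2$. Maximizing over $z$
gives, on every sample path,
\[
\lambda W\Gap_R(\bar x)\le\frac{4R^2N^{1-\alpha}}\tau+\frac\tau2\sum_{t<N}\rho^t\norm{F_t}^2
+\sum_{t<N}\rho^t\re\ip{U\delta_t}{\zeta_t}+R\Bigl\lVert\sum_{t<N}\rho^t\delta_t\Bigr\rVert.
\]
The third term has mean zero, and the fourth has mean at most $GR\sqrt{3W}$. Therefore
\[
\lambda\,\EE\Gap_R(\bar x)\le\frac{8R^2}{\tau N^\alpha}+\frac32\tau G^2+GR\sqrt{\frac6N}
\le\Bigl(\frac8{\sqrt3}+\frac{3\sqrt3}2+\sqrt6\Bigr)\frac{GR}{N^{\alpha/2}}
\le\frac{10\,GR}{N^{\alpha/2}}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:sharp}
Both ingredients are sharp. First, the coefficient $3$ in $B$ cannot be replaced by $k<3$. For
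$E(x)=\frac12\max\{x,0\}^2$, $y=-1$, and $z=0$, the modified $A(z)+B(z)$ equals
$n(2c+(k-1)s)$, which is negative for small $x>0$. Second, suppose a real kernel has a symbol
$a(w)$ with $\re(e^{\pm i\pi/3}a(w))\ge0$ in the unit disk. Then $\re a(w)^3\ge0$, and Harnack's
inequality gives $a(r)^3\le a(0)^3(1+r)/(1-r)$ for $0<r<1$. So no such kernel has order above
$1/3$. This limits the argument, and is not an oracle lower bound.
\end{remark}

\section{Beyond Orthogonal Splittings}\label{sec:beyond}

We now weaken the hypothesis on the splitting in two ways. A moderate loss of orthogonality only
changes the exponent. Letting the orientation vary destroys tractability.

\subsection{Oblique Splittings}

\begin{proposition}
For every $\vartheta\in(\pi/3,\pi/2]$ there are $\alpha,\eta_0,C>0$ with the following property.
Let $E$ have an $L$-Lipschitz gradient and a stationary point $x^\star$ with
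$\norm{x^\star}\le R$. Suppose $E$ is convex along $\mathcal U$ and concave along $\mathcal V$,
where the subspaces are complementary and all their principal angles are at least $\vartheta$.
Then the extragradient version of FDA with order $\alpha$ and $\eta=\eta_0/L$ satisfies
$\min_{t<N}\norm{g(x_t)}\le CLR\,N^{-\alpha/2}$.
\end{proposition}

\begin{proof}
Let $P,Q$ be the oblique projections and $J=P-Q$. Neither Lemma~\ref{lem:three} nor
\eqref{eq:complex} used orthogonality. Hence $\re\ip{UF}{\zeta-x^\star}\ge0$ for
$U:=(I+i\sqrt3\,J^\top)/5$.

In an orthonormal basis adapted to the principal angles $\vartheta_k$, the matrix $J$ is block
diagonal with blocks $\pm1$ and
$\bigl(\begin{smallmatrix}1&-2\cot\vartheta_k\\0&-1\end{smallmatrix}\bigr)$. Thus
$\norm{J-J^\top}\le2\cot\vartheta$ and $\norm J\le1+2/\sqrt3$. It follows that $U$ satisfies
\eqref{eq:U} with $\cos\varphi:=(1-\sqrt3\cot\vartheta)/5>0$.

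Take $\alpha:=1-2\varphi/\pi$ and $\eta_0:=\frac1{30}\cos\varphi$, so that
$q\le\frac14\cos\varphi$. Then \eqref{eq:regret} with $\xi=U^*x^\star$ and \eqref{eq:extra} give
\[
\frac{\tau\cos\varphi}2\sum_{t<N}\rho^t\norm{F_t}^2\le\frac{R^2N^{1-\alpha}}{\alpha\tau}.
\]
The claim follows from $W\ge N/2$ and $\norm{g(x_t)}\le\frac2{\sqrt3}\norm{F_t}$.
\end{proof}

\subsection{Varying Orientation}

The hard objective is linear outside a hidden narrow cone.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The rescaling $E\mapsto\frac{LR^2}{360}E(6\,\cdot/R)$ reduces the claim to $L=10$ and $R=6$,
where $LR/60=1$. Fix a unit vector $p$. For a unit vector $v\perp p$, put
\[
b:=\frac{p+v}{\sqrt2},\qquad b':=\frac{p-v}{\sqrt2},\qquad \Pi:=I-bb^\top.
\]
Choose $h\in C^\infty(\R)$ with $h=0$ on $(-\infty,0]$, $0\le h''\le1$, and $h'=1$ on
$[2,\infty)$. Define
\[
\psi(x):=\ip bx-3\sqrt{1+\norm{\Pi x}^2},\qquad E_v(x):=\ip px-h(\psi(x)).
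\]
Then $\nabla\psi(x)=b-3\Pi x/\sqrt{1+\norm{\Pi x}^2}$.

For property 1, choose $\theta\in(0,2)$ with $h'(\theta)=1/\sqrt2$, and let
$x^\star:=(\theta+9/\sqrt8)\,b-b'/\sqrt8$. Then $\norm{x^\star}<6$, $\psi(x^\star)=\theta$, and
$\nabla\psi(x^\star)=b+b'=\sqrt2\,p$. Hence $\nabla E_v(x^\star)=0$.

For property 2, note that
\[
\nabla^2E_v=-h''(\psi)\nabla\psi\nabla\psi^\top-h'(\psi)\nabla^2\psi,\qquad
\norm{\nabla\psi}^2\le10,\qquad 0\preceq-\nabla^2\psi\preceq3\Pi.
\]
So $\nabla^2E_v$ has norm at most $10$, is nonpositive along $b$, and is nonnegative on the
hyperplane $\nabla\psi^\perp$. Let $M:=10\Pi-bb^\top$. Vectors $u$ in that hyperplane satisfy
$|\ip bu|\le3\norm{\Pi u}$, and thus $\ip{Mu}u\ge\norm{\Pi u}^2\ge\norm u^2/10$. Also
$\ip{Mb}b=-1$ and $\norm M=10$. By the Courant--Fischer theorem, for $0<\delta<1$ the Hessian of
\[
(1-\delta)E_v(x)+\tfrac\delta2\ip{Mx}x
\]
has one eigenvalue in $[-10,-\delta]$ and $d-1$ eigenvalues in $[\delta/10,10]$ at every point.
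These functions lie in $\mathscr F_{\delta/10,10}$ and converge to $E_v$ as $\delta\downarrow0$.

For property 3, suppose $\psi(x)\ge0$. Then $\ip bx>3\norm{\Pi x}$, so
\[
\ip vx\ge\frac{\ip bx-\norm{\Pi x}}{\sqrt2}>\frac{\sqrt2}3\ip bx>\frac{\norm x}{\sqrt5}.
\]
For a uniform unit vector $v\in\R^k$ and a fixed unit vector $u$, the event
$\ip vu\ge\epsilon$ has probability at most $e^{-k\epsilon^2/2}$ when $0\le\epsilon<1$
\cite[Lemma~2.2]{ball}. Drawing $v$ uniformly from the unit sphere of $p^\perp$, we conclude that
each fixed $x$ has $\psi(x)\ge0$ with probability at most $e^{-(d-1)/10}$.

Run the algorithm on the linear function $\ip px$. Its $N$ queries and its output are independent
of $v$. Except with probability $(N+1)e^{-(d-1)/10}$, all of them satisfy $\psi<0$. In that case
the run on $E_v$ is identical, and the gradient at the output is $p$, which has norm one.
Averaging over $v$ gives a fixed $v$ with the same bound on the success probability.
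\end{proof}

\section{Conclusion}\label{sec:conclusion}

Either of two properties gives a dimension-free polynomial method that is never told a curvature
orientation. One is a curvature gap, by~\cite{szz1,szz2}. The other is the mere existence of a
fixed orthogonal splitting, by Theorems~\ref{thm:smooth} and~\ref{thm:stoch}. With neither
property, Theorem~\ref{thm:lower} rules out any dimension-free bound.

The exact price of hiding the splitting remains open. We prove no lower bound beyond those
inherited from the known-splitting problem, and Remark~\ref{rem:sharp} shows that a better gap
exponent needs more than a different kernel in our argument. FDA as stated also stores its whole
gradient history, whereas ADA stores one point. Finally, we do not know whether oblique
splittings remain tractable at angles of $\pi/3$ and below.

\end{document}
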